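# Whitening, permanents and the limits of coupling from the past for truncated normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal vector $Y$ is truncated to a bounded box and written as $Y=MX$, with $M$ invertible. The Gibbs sampler for $X$ can be coupled from the past if and only if $|\det M|=\operatorname{per}|M|$. Thus Cholesky whitening always allows such a coupling, while whitening by the symmetric square root never does unless the covariance is diagonal. For general polytopes, deciding whether a coupling exists is coNP-complete. If the box is replaced by the positive orthant and the coordinates are updated periodically, the question is undecidable, even for triangular whitening matrices close to the identity.

## 1. Introduction

Bayesian inference for probit and censored regression models requires draws of a latent vector $Y\sim\mathcal N(0,\Sigma)$ conditioned to a box $\mathcal B$. A common method is the Gibbs sampler. To reduce the effect of correlations, one may first *whiten* the vector: write $Y=MX$ with $MM'=\Sigma$ and update the coordinates of $X$ (Rodriguez-Yam, Davis and Scharf (2004), Li and Ghosh (2015)). Then $X$ is a standard normal vector conditioned to $M^{-1}\mathcal B$.

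Fernández, Ferrari and Grynberg (2007) proved that, on a bounded box and in the original coordinates, the Gibbs sampler yields exact samples by *coupling from the past* (CFTP; Propp and Wilson (1996)). They also tried $M=\Sigma^{1/2}$. On the resulting parallelogram their one-step coupling event can have probability zero, and for this reason they set whitening aside. That observation concerns one coupling and one square root. It leaves open whether a better coupling, or another root, would work.

The purpose of this paper is to determine how far their construction extends. For bounded boxes and any invertible $M$, we show that a CFTP exists if and only if

$$|\det M|=\operatorname{per}|M|, \tag{1}$$

where $\operatorname{per}|M|$ is the permanent of the matrix of absolute values. Matrices satisfying (1) are called *sign-nonsingular*, and recognizing them is a form of Pólya's permanent problem. Triangular matrices satisfy (1). The root $\Sigma^{1/2}$ violates it for every nondiagonal $\Sigma$, and then no coupling of any kind succeeds. For whitening matrices and random updates there is no intermediate behavior: when (1) holds, some coupling coalesces in expected time polynomial in the dimension and in explicit scale parameters. This last statement asserts existence and does not give an efficient algorithm.

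We then show that no comparably simple criterion is available on larger classes of regions. For bounded polytopes, existence of a CFTP is coNP-complete. For the box $[0,\infty)^d$, triangular whitening and periodic updates, it is undecidable. With random updates the same question is decidable.

Foss and Tweedie (1998) related the existence of CFTP to uniform ergodicity. Philippe and Robert (2003) and Beskos and Roberts (2005) gave other exact samplers for truncated normals. Roberts and Rosenthal (1998) proved uniform ergodicity of the Gibbs sampler on smooth regions and studied the effect of corners. The work closest to ours is Diaconis, Lebeau and Michel (2012). They showed that a condition on the faces of a polytope, which they call *weakly incoming*, governs the spectral gap of a Metropolis chain with prescribed directions. Our "no trap" condition is a reformulation of theirs. Narayanan, Rajaraman and Srivastava (2023) proved polynomial mixing on convex bodies from points not too close to the boundary, and we use their theorem. To our knowledge, the criterion (1) for CFTP and the two hardness results are new.

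Section 2 defines the couplings. Section 3 constructs them on polytopes without traps. Section 4 treats bounded boxes, and Section 5 proves the hardness results.

## 2. Coupling

Let $d\ge2$. Let $\sigma_1,\dots,\sigma_m$ be nonconstant affine functions on $\mathbb R^d$, called *slacks*, and let $A$ be the $m\times d$ matrix of their linear coefficients. Assume that

$$K=\{x:\sigma_i(x)\ge0\text{ for all }i\}$$

has nonempty interior $K^\circ$. The target $\mu$ is a nondegenerate normal law conditioned to $K$, with density $g$. The *chord* $C_k(x)$ is the interval of values that can replace $x_k$ without leaving $K$.

The Gibbs sampler lives in $K^\circ$. At time $t$ it redraws coordinate $k=\kappa(t)$ from the conditional density $g_k(\cdot|x)$ on $C_k(x)$. The schedule is either *random*, with independent uniform $\kappa(t)$, or *periodic*, with $\kappa(t)\equiv t \pmod d$. A *sweep* updates the coordinates $1,\dots,d$ in order.

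A **CFTP** is a family $(\zeta^x_{[s,t]})$ of Gibbs samplers on one probability space, one for each starting time $s\le0$ and state $x\in K^\circ$, together with a finite random time $\tau\le0$ such that

$$\zeta^x_{[s,0]}=\zeta^{x'}_{[s,0]}\quad\text{a.s. on }\{s\le\tau\},\qquad\text{for all }s,x,x'.$$

Nothing else is required. The coupling may depend on the past, as that of Fernández, Ferrari and Grynberg does. It may also anticipate the future or use different random schedules for different copies.

Let $\Delta(n)$ be the supremum over $x,x'$ of the total variation distance between the laws of $\zeta^x_{[-n,0]}$ and $\zeta^{x'}_{[-n,0]}$. It is nonincreasing in $n$, and every CFTP satisfies

$$\mathbb P(\tau<-n)\ge\Delta(n). \tag{2}$$

In particular, there is no CFTP if $\Delta\equiv1$.

To construct couplings we use a variant of the splitting of Murdoch and Green (1998). A *control* is a coordinate $k$ and a probability kernel $\nu$ such that $\eta\,\nu(x,dy)\le g_k(y|x)\,dy$ for some $\eta>0$ and all $x\in K^\circ$. Applying it with input $u\in(0,1)$ replaces $x_k$ by the $u$-quantile of $\nu(x,\cdot)$. A *program* is a finite list of controls. It *collapses* a set if, for each choice of inputs, it sends all points of that set to the same point.

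**Lemma 1.** *If a program collapses $K^\circ$, there is a CFTP for the random schedule. If the program consists of whole sweeps, there is also one for the periodic schedule. In both cases $\tau$ has an exponential tail, and the common state at time $0$ has law $\mu$.*

**Proof.** Let the controls be $(k_i,\nu_i)$, $1\le i\le N$, with a common $\eta\le1/2$. Take independent uniform variables $U_t$ and independent labels $L_t\in\{0,\dots,N\}$, with $\mathbb P(L_t=i)=\eta/N$ for $i\ge1$. Put $k=\kappa(t)$. If $L_t=i\ge1$ and $k_i=k$, apply control $i$ with input $U_t$. Otherwise take the $U_t$-quantile of the normalization of

$$g_k(y|x)\,dy-\frac\eta N\sum_{i:k_i=k}\nu_i(x,dy).$$

Each update has the correct law.

If $(\kappa(s+i),L_{s+i})=(k_i,i)$ for $1\le i\le N$, all copies started by time $s$ merge. For $s=-N,-2N,\dots$ these events are independent and have the same positive probability. Let $\tau$ be the largest such $s$ for which the event occurs. A copy started with law $\mu$ at time $s$ equals the common state on $\{s\le\tau\}$. Letting $s\to-\infty$ identifies the law of that state. $\square$

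## 3. A construction on polytopes

Call a nonempty set $I$ of rows of $A$ *balanced* if each column of $A$, restricted to $I$, is either zero or contains both signs. Call $I$ a **trap** if it is balanced and the slacks $\sigma_i$, $i\in I$, vanish together at some point of $K$. Let $\alpha$ and $\beta$ be the largest and smallest absolute values of the nonzero entries of $A$.

**Theorem 1.** *Let $K$ be bounded. For either schedule, a CFTP exists if and only if $K$ has no trap. If $K$ has a trap, then $\Delta\equiv1$.*

The theorem follows from Lemma 1 and the next three lemmas, none of which assumes that $K$ is bounded.

**Lemma 2.** *If $K$ has a trap, then $\Delta\equiv1$.*

**Proof.** Let $I$ be a trap and put $u(x)=\max_{i\in I}\sigma_i(x)$. Consider a move from $x$ to $x+he_k\in K$. If column $k$ vanishes on $I$, then $u$ does not change. Otherwise some $i\in I$ has $A_{ik}h\le-\beta|h|$, so $|h|\le u(x)/\beta$. In both cases

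$$u(x+he_k)\le(1+\alpha/\beta)\,u(x). \tag{3}$$

There are points of $K^\circ$ where $u$ is arbitrarily small. From such a point, $u$ is surely still small after $n$ steps. From a fixed point of $K^\circ$, the probability that $u\le\epsilon$ after $n$ steps tends to zero with $\epsilon$. $\square$

Choose $\delta_0\in(0,\alpha]$ so that, for every $x\in K$, the slacks with $\sigma_i(x)<\delta_0$ vanish together somewhere in $K$. This is possible because the linear program $\min_K\max_{i\in I}\sigma_i$ attains its value, which is positive whenever the slacks in $I$ do not vanish together.

A move $x\to x'$ in coordinate $k$ is *$\theta$-central* if

$$\sigma_i(x')\ge\theta\,\sigma_i(x+he_k)\quad\text{for all }i\text{ and all }|h|\le1\text{ with }x+he_k\in K.$$

Suppose $J$ is a bounded interval with $C_k(x)\cap[x_k-1,x_k+1]\subset J\subset C_k(x)$. The slacks are affine and nonnegative along $J$. Hence a move to a point of $J$ at distance at least $\theta|J|$ from both ends is $\theta$-central. A *round* is a run of consecutive moves that uses every coordinate.

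**Lemma 3.** *Suppose $K$ has no trap. After $T$ moves that are $\theta$-central and contain $m$ disjoint rounds, every slack is at least $\theta^T(\beta/\alpha)^m\delta_0$, whatever the starting point.*

**Proof.** We maintain a set $I$ and a number $\delta$ such that $\sigma_i\ge\delta$ for $i\notin I$. Initially $\delta=\delta_0$ and $I=\{i:\sigma_i<\delta_0\}$. The set $I$ will only shrink, so it is never balanced. At every move we multiply $\delta$ by $\theta$, which preserves the property by the case $h=0$.

Suppose $I\ne\emptyset$ at the start of a round. Some column $k$ is nonzero on $I$ and has only one sign there. When $k$ is first updated in this round, take $h=\pm\delta/\alpha$ with that sign. The slacks in $I$ do not decrease, and the others decrease by at most $\delta$, so $x+he_k\in K$. Some $i\in I$ has $\sigma_i(x+he_k)\ge\beta\delta/\alpha$. We may therefore remove $i$ from $I$ at the cost of a further factor $\beta/\alpha$ in $\delta$. After $m$ rounds, $I$ is empty. $\square$

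**Lemma 4.** *If $K$ has no trap, every bounded subset of $K^\circ$ is collapsed by a program of whole sweeps.*

**Proof.** Each control will be uniform on an interval $J(x)$ of length at least a constant times $\min(1,|C_k(x)|)$. Fix a ball containing all the states reached below. Outside this ball, and wherever $J(x)\not\subset C_k(x)$, use $g_k(\cdot|x)$ instead. These are controls because $g$ is bounded below on bounded subsets of $K$, while its integral over a chord is at most a constant times $\min(1,|C_k(x)|)$.

First perform $m$ sweeps in which $J(x)$ is the middle third of $C_k(x)\cap[x_k-1,x_k+1]$. By Lemma 3, for some $r>0$ the given set is sent into a bounded subset of the convex set

$$K_r=\{x:x+[-r,r]^d\subset K\}.$$

Fix $o\in K_r$ and $\rho\ge r$ such that this subset lies within distance $\rho$ of $o$ in the maximum norm.

Next put $\gamma=r/(8\rho)$ and use

$$J(x)=(1-\gamma)x_k+\gamma\,[o_k-r/2,\;o_k+r/2].$$

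A sweep takes $x$ to $(1-\gamma)x+\gamma v$ with $|v-o|_\infty\le r/2$. It therefore preserves the convex set $\{x\in K_{r/2}:|x-o|_\infty\le\rho\}$. Each coordinate moves by at most $r/4$, so all intermediate moves are feasible. After a fixed number of sweeps, $|x-o|_\infty<r$.

Finally, perform one sweep with $J(x)=(o_k-r,o_k+r)$. Its result depends only on the inputs. $\square$

## 4. Truncated normal distributions

Let $Y\sim\mathcal N(0,\Sigma)$ be conditioned to $\mathcal B=\prod_i[a_i,b_i]$, where $-\infty<a_i<b_i<\infty$. A nonzero mean can be absorbed by translating the box. Let $Y=MX$ with $M$ invertible, so that $K=M^{-1}\mathcal B$.

**Theorem 2.** *For either schedule, the Gibbs sampler for $X$ admits a CFTP if and only if $|\det M|=\operatorname{per}|M|$. Otherwise $\Delta\equiv1$.*

**Proof.** The rows of $A$ are the rows of $M$ and their negatives. A set of slacks vanishes together exactly when it contains no opposite pair. Thus a trap is the same as a nonzero $\varepsilon\in\{0,\pm1\}^d$ such that each column of $\operatorname{diag}(\varepsilon)M$ is zero or has both signs.

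The remaining equivalences are classical (Klee, Ladner and Manber (1984), Brualdi and Shader (1995)), and we include their proofs. Let $\mathcal S$ be the convex set of matrices with the same sign pattern as $M$, including its zeros. Given $\varepsilon$ as above, rescaling the entries in each column produces $\tilde M\in\mathcal S$ with $\varepsilon'\tilde M=0$. Conversely, if $y'\tilde M=0$ with $y\neq0$ and $\tilde M\in\mathcal S$, take $\varepsilon=\operatorname{sign}y$. So $K$ has no trap exactly when all matrices in $\mathcal S$ are invertible.

Equation (1) says that the nonzero terms in the expansion of $\det M$ all have the same sign. In that case every matrix in $\mathcal S$ is invertible. If two terms have opposite signs, enlarging the entries of either term gives determinants of both signs on $\mathcal S$, and hence a singular matrix. Now apply Theorem 1. $\square$

**Corollary 1.** *For every bounded box and either schedule:*

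1. *A CFTP exists if $M$ is triangular, in particular if $M$ is a Cholesky factor.*
2. *No CFTP exists if $M=\Sigma^{1/2}$ and $\Sigma$ is not diagonal.*
3. *No CFTP exists if $d\ge3$ and $M$ has no zero entry. This covers the whitening $M=\Sigma^{1/2}O$ for almost every orthogonal $O$.*
4. *For rational $M$, existence can be decided in polynomial time.*

**Proof.** A triangular determinant has one nonzero term, which proves the first claim.

For the second, write $M=M_0+M_1$, with $M_0$ the diagonal part. The symmetric matrix $M_1$ is nonzero and has trace zero, so it has a negative eigenvalue. Hence $M_0+tM_1$ is positive definite at $t=1$ and not for large $t$. It is singular for some $t>1$, and it belongs to $\mathcal S$.

For the third, a given column of $\operatorname{diag}(\varepsilon)M$ has a single sign for only two of the $2^d$ vectors $\varepsilon\in\{\pm1\}^d$. Since $2d<2^d$, some $\varepsilon$ is a trap.

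The fourth is the theorem of Robertson, Seymour and Thomas (1999) that sign-nonsingularity can be tested in polynomial time; see also McCuaig (2004). $\square$

The example of Fernández, Ferrari and Grynberg has $M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$, with determinant $3$ and $\operatorname{per}|M|=5$. No change of coupling can repair it, but a change of square root does.

**Speed of coalescence.** We use Theorem 1.1 of Narayanan, Rajaraman and Srivastava (2023), which states the following. Let a convex body in $\mathbb R^n$ lie between concentric axis-parallel cubes whose sides have ratio $R$. Start the lazy random-scan Gibbs sampler for its uniform law from a density at most $W$ with respect to that law. Then it is within $\epsilon$ of equilibrium in total variation after $O(n^9R^2\log(W/\epsilon))$ steps.

The lazy kernel is reversible and positive semidefinite, and this decay holds for every bounded initial density. By the spectral theorem, its spectral gap is at least a constant times $n^{-9}R^{-2}$.

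**Theorem 3.** *Assume $MM'=\Sigma$ and (1). Suppose that $K\subset[-D,D]^d$ contains an axis-parallel cube of side $2r$, where $r\le1\le D$. Put*

$$S=d\,(D/r)\,\bigl(1+\log(\alpha/\beta)\bigr).$$

*For the random schedule there is a CFTP with $\mathbb E|\tau|\le S^C$, where $C$ is an absolute constant.*

**Proof.** The value of $C$ may change from line to line.

*Spectral gap.* Put $V(x)=|x|^2/2$ and $n=\lceil d^2D^4\rceil$. Consider the convex body

$$\{(x,z)\in K\times\mathbb R^n:\ |z_i|\le1-V(x)/n\text{ for all }i\}.$$

It lies between concentric cubes of side ratio $4D/r$. Apply its Poincaré inequality to a function $f$ of $x$ alone. The $z$-updates contribute nothing. Moreover, writing $x_{-k}$ for the coordinates other than $x_k$,

$$\mathbb E\operatorname{Var}(f|x_{-k},z)\le\mathbb E\operatorname{Var}(f|x_{-k}).$$

So the Gibbs sampler for the marginal density, which is proportional to $(1-V/n)^n$, has gap at least $S^{-C}$. This function lies between $e^{-V}/2$ and $e^{-V}$. Variances and expected conditional variances are infima of integrals of squares, so they change by bounded factors when we pass to $\mu$. The Gibbs kernel $\Pi$ of $\mu$ therefore has gap at least $S^{-C}$.

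*Leaving the boundary.* The number $\Omega=e^{dD^2/2}$ bounds the ratio of any two values of $g$ on $K$. Run $2d+1$ stretches of $\lceil d\log(100d^2)\rceil$ steps each. Let $T$ be their total length, and put $\theta=1/(100\,\Omega T)$. Each stretch fails to be a round with probability at most $1/(100d)$. Each move fails to be $\theta$-central with probability at most $2\theta\Omega$. With probability at least $0.95$, none of these failures occurs.

Opposite slacks have sum at least $2\beta r$, so we may take $\delta_0=\beta r$. On the good event, Lemma 3 shows that all slacks are at least

$$\delta=\theta^T(\beta/\alpha)^{2d}\beta r$$

throughout the last stretch. In that stretch all chords have length at least $\delta/\alpha$. Each update is then dominated by $2D\Omega\alpha/\delta$ times uniform resampling on $[-D,D]$, and every coordinate is updated. The law at time $T$, restricted to the good event, is consequently at most

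$$\Omega\,(2D\Omega\alpha/\delta)^T\mu\le\exp(S^C)\,\mu.$$

Since $\Pi$ is positive semidefinite, the gap gives $t\le S^C$ such that $\|\Pi^t(x,\cdot)-\mu\|_{TV}\le1/4$ for all $x\in K^\circ$.

*Coupling.* Write $f_x\mu=\min(\Pi^t(x,\cdot),\mu)$. Then $0\le f_x\le1$ and $\mu(f_x)\ge3/4$. By reversibility, $(f_x\mu)\Pi^t$ has $\mu$-density $\Pi^tf_x\ge1/2$. Hence $\Pi^{2t}(x,\cdot)\ge\mu/2$.

As in Foss and Tweedie (1998), divide the past into blocks of length $2t$ and toss a fair coin for each block. On heads, all copies present at its start end the block at a common sample from $\mu$. On tails, they use the residual kernel $2\Pi^{2t}-\mu$. Fill in the intermediate states from their conditional laws, and let copies started inside a block run independently until it ends. Then $\mathbb E|\tau|=4t$. $\square$

**Remark.** Even arbitrarily weak correlations can force $\mathbb E|\tau|\ge d^2$ for the random schedule. Let $M$ be lower bidiagonal with nonzero subdiagonal, so that $\Sigma$ is tridiagonal. Choose a vertex of $K$ at which the first $d-1$ columns of $\operatorname{diag}(\varepsilon)M$ have both signs. For the first $j$ slacks of this vertex, (3) applies to every update except that of coordinate $j$. A chain started arbitrarily near the vertex therefore stays near the boundary until the coordinates $d,d-1,\dots,1$ have occurred in that order. This waiting time has mean $d^2$, and summing (2) over $n$ gives the claim.

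## 5. Other regions

### General polytopes

**Theorem 4.** *For either schedule, deciding whether the Gibbs sampler on a given bounded rational polytope with nonempty interior admits a CFTP is coNP-complete.*

**Proof.** A proposed trap can be checked by linear programming, so the problem is in coNP by Theorem 1.

For hardness, take a CNF formula with $n$ variables and nonempty clauses. Introduce nonnegative coordinates $x_\ell$ for the literals, $y_i$ for the variables and $z_C$ for the clauses. For each variable $i$ with literals $\ell,\bar\ell$, impose

$$x_\ell+x_{\bar\ell}\le1,\qquad x_\ell+y_i\le1,\qquad x_{\bar\ell}+y_i\le1.$$

Also impose $x_\ell+z_C\le1$ for $\ell\in C$. Call all these the *packing* rows. Add the single *covering* row

$$\sum_\ell x_\ell+2\sum_i y_i+\sum_Cz_C\ge n.$$

The polytope is bounded, and the point with $x_\ell=1/8$ and $y_i=z_C=3/4$ is interior.

Let $I$ be a trap, and take a point at which its slacks vanish. Suppose the covering row is not in $I$. If $I$ contains a packing row, one coordinate in that row is positive, so its column has a single sign on $I$. If $I$ contains no packing row, all its nonzero entries are positive. Both cases contradict balance.

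Thus the covering row is in $I$, and balance forces every coordinate to occur in a tight packing row. In particular $y_i=1-\max(x_\ell,x_{\bar\ell})$, and so

$$x_\ell+x_{\bar\ell}+2y_i=1+y_i+\min(x_\ell,x_{\bar\ell}).$$

Tightness of the covering row now gives $y=0$, $z=0$ and $\{x_\ell,x_{\bar\ell}\}=\{0,1\}$. Since $z_C$ occurs in a tight packing row, each clause contains a literal with $x_\ell=1$.

Conversely, at a satisfying assignment with $y=0$ and $z=0$, the tight rows form a trap. So a CFTP exists exactly when the formula is unsatisfiable. $\square$

Klee, Ladner and Manber (1984) proved a related hardness result for rectangular sign patterns.

### Unbounded boxes

Let $Y\sim\mathcal N(0,MM')$ be conditioned to $[0,\infty)^d$. Then $X$ is standard normal conditioned to $\{Mx\ge0\}$. If $M$ is triangular, this cone has no trap, by the proof of Theorem 2. Moreover, every bounded box would admit a CFTP with the same $M$.

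**Theorem 5.** *Fix $\epsilon>0$. Consider rational upper triangular matrices $M$, of arbitrary size, with unit diagonal and $\|M-I\|\le\epsilon$. No algorithm decides whether the periodic Gibbs sampler for the standard normal law on $\{Mx\ge0\}$ admits a CFTP. Among the matrices for which it does, the infimum of $\mathbb E|\tau|$ over all couplings is not bounded by any computable function of $M$.*

We first reduce the question to a deterministic one. Let $K=\{Ax\ge0\}$ be any cone, with $\mu$ standard normal on $K$. Let $F_k:K\to K$ replace $x_k$ by the point of $C_k(x)$ nearest to $0$. The finite endpoints of a chord are maxima or minima of linear forms, so $F_k$ is Lipschitz and positively homogeneous. For a word $\omega$ in the coordinates, let $F_\omega$ apply these maps in order. Write $F$ for one sweep.

**Lemma 5.** *If some $x\in K$ has $F_\omega(x)\ne0$ for every word that the schedule can produce at times $-n+1,\dots,0$, then $\Delta(n)=1$. If $K$ has no trap and $F_\omega(K)=\{0\}$ for some word $\omega$, there is a CFTP for the random schedule. There is also one for the periodic schedule if $\omega$ consists of whole sweeps.*

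**Proof.** Let $y$ be standard normal conditioned to an interval, and let $y^*$ be the point of that interval nearest to $0$. The density of $|y-y^*|$ at $u\ge0$, divided by $e^{-u^2/2}$, is nonincreasing. Hence $|y-y^*|$ is stochastically dominated by the absolute value of a standard normal variable.

Along a word $\omega$, the chain from $x$ differs from $F_\omega(x)$ by at most a constant times the largest of these errors. The constant does not depend on $x$. For the first claim, start at $\rho x+x'$ with $x'\in K^\circ$ fixed, and let $\rho\to\infty$. The state after $n$ steps tends to infinity in probability.

For the other claims, conditioning an update on $|y-y^*|\le1$ defines a control with $\eta=1/2$. Along $\omega$, these controls send $K^\circ$ into a bounded set. Follow them with the program of Lemma 4, and apply Lemma 1. $\square$

For triangular $M$ and the periodic schedule, a CFTP thus exists exactly when $F$ is *nilpotent*, meaning that some iterate vanishes identically.

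A deterministic one-tape Turing machine is *mortal* if it halts from every configuration, allowing arbitrary contents of the two-sided infinite tape. Hooper (1966) proved that mortality is undecidable. The next lemma adapts to homogeneous maps the encoding used by Blondel, Bournez, Koiran and Tsitsiklis (2001) for piecewise affine systems. For $p\in\mathbb R^4$, write $\Sigma p=p_1+\dots+p_4$.

**Lemma 6.** *From a Turing machine one can compute five finite families $(\ell_j)_{j\in J_k}$, $0\le k\le4$, of linear forms on $\mathbb R^4$ with rational coefficients in $[1,17/16]$, with the following property. Put $P_k=\max_{j\in J_k}\ell_j$ and $f_k=P_k-P_0$ for $1\le k\le4$. Then $0\le f_k(p)\le p_k$ on $\mathbb R^4_+$, and $f=(f_1,\dots,f_4)$ is nilpotent there if and only if the machine is mortal.*

**Proof.** We may assume that the machine has at least one instruction and that every instruction moves the head. Label its states and symbols by distinct odd digits in $\{1,\dots,B-2\}$, with $B$ odd. Put $\phi_a(u)=(a+u)/B$. Encode state $e$ and tape $\dots a_{-1}a_0a_1\dots$, with the head at $a_0$, by the base-$B$ expansions

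$$(u,v)=(0.e\,a_0a_1\dots,\ 0.a_{-1}a_{-2}\dots).$$

For each nonhalting pair $(e,a)$ and each symbol $b$, consider the rectangle $R=\phi_e\phi_a[0,1]\times\phi_b[0,1]$. Suppose the instruction writes $a'$ and enters state $e'$. Let $G_R$ be the affine map that sends $(\phi_e\phi_a(u),\phi_b(v))$ to

$$(\phi_{e'}(u),\ \phi_{a'}\phi_b(v))\quad\text{or}\quad(\phi_{e'}\phi_b\phi_{a'}(u),\ v),$$

for a right or a left move respectively.

The rectangles are at distance at least $B^{-2}$ from each other in the maximum norm. The code of a nonhalting configuration is at distance at least $B^{-3}$ from the boundary of its rectangle. The components of each $G_R$ are at most $B^2$ on the unit square. Let $\mathcal R$ be the union of the rectangles and $G$ the resulting continuous map on $\mathcal R$.

Any point of $\mathcal R$ determines a configuration. Read the state, then in each coordinate read the longest string of symbols whose nested intervals contain the point, and pad with blanks. If a point and its image both lie in $\mathcal R$, their configurations are consecutive. A mortal machine therefore has no infinite orbit in $\mathcal R$. By compactness, the lengths of its orbits in $\mathcal R$ are then bounded.

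We now make the system homogeneous. For $R=[u^-,u^+]\times[v^-,v^+]$, put

$$m_R=\min(u-u^-c,\ u^+c-u,\ v-v^-c,\ v^+c-v),$$

and let $\hat G_R$ be the linear map $c\,G_R(u/c,v/c)$. Define $H(c,u,v,h)=(c',u',v',h')$ on $\mathbb R^4_+$ by

$$
\begin{aligned}
c'&=\min(c,2h),\\
(u',v')&=\Bigl[\max_R\bigl\{\hat G_R+B^4\min(m_R,0)\bigr\}\Bigr],\\
h'&=\Bigl[\min\bigl\{2h-c,\ B^3\max_Rm_R\bigr\}\Bigr].
\end{aligned}
$$

Here operations act componentwise, and $[\,\cdot\,]$ clips to $[0,c']$.

If $h=0$, the image is $0$. If $h'>0$, then $c'=c>0$ and $(u,v)/c$ lies in some rectangle $R$. The terms from the other rectangles are nonpositive, so $(u',v')=cG(u/c,v/c)$. Thus a point with $H^{n+1}\ne0$ gives an orbit of $n$ points in $\mathcal R$, and mortality makes $H$ nilpotent. Conversely, the code of a configuration that never halts, together with $c=h=1$, keeps $c=h=1$ forever.

For $p\in\mathbb R_+^4$, let $c=\min_kp_k$ and $(u,v,h)=(p_2-c,p_3-c,p_4-c)$. Define

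$$f(p)=\lambda\,(c',\ c'+u',\ c'+v',\ c'+h'),\qquad0<\lambda\le1/2.$$

Then $0\le f_k(p)\le2\lambda c\le p_k$. Decoding $f(p)$ in the same way gives $\lambda H(c,u,v,h)$, and every value of $H$ is the decoding of some $p$. So $f$ is nilpotent exactly when $H$ is.

Differences of maxima of rational linear forms are effectively closed under sums and rational multiples. They are also closed under maxima, because

$$\max(P-Q,\ \tilde P-\tilde Q)=\max(P+\tilde Q,\ \tilde P+Q)-(Q+\tilde Q).$$

We can therefore compute a representation $f_k=P_k-P_0$ with a common $P_0$. Choose a rational $\lambda$ so small that all coefficients lie in $[-1/32,1/32]$, and add $\frac{33}{32}\Sigma p$ to every form. $\square$

**Proof of Theorem 5.** Take the forms of Lemma 6, with the index sets $J_k$ disjoint. Use the coordinates $(s_j)$, $q$, $(w_1,\dots,w_4)$, $(p_1,\dots,p_4)$, in this order. Let $K$ be given by

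$$
\begin{aligned}
s_j+q&\ge\ell_j(p)&&(j\in J_0),\\
s_j+q+w_k&\ge\ell_j(p)&&(j\in J_k,\ 1\le k\le4),\\
q&\ge\Sigma p,\\
p_k-w_k&\ge0&&(1\le k\le4),\\
p_k&\ge0&&(1\le k\le4).
\end{aligned}
$$

The constraint matrix is square and upper triangular, with diagonal entries $\pm1$.

Follow one sweep of $F$ from any point of $K$. Each $s_j$ is bounded only from below, so it becomes nonnegative. The new $q$ is at least $\Sigma p$. The only upper bound on $w_k$ is $p_k\ge0$, so $w_k$ becomes

$$\max_{j\in J_k}\bigl(\ell_j(p)-s_j-q\bigr)_+\le\Sigma p/16.$$

The only lower bounds on $p_k$ are $0$ and $w_k$, so $p$ becomes $w$. At the end of the sweep, $w=p\ge0$ and $\Sigma p\le q/4$. Hence $\ell_j(p)\le q$ for all $j$. The second sweep therefore sets all $s_j$ to zero, and they remain zero.

When $s=0$ and $w=p$, the update of $q$ gives

$$\max\bigl\{\Sigma p,\ P_0(p),\ \max_{1\le k\le4}(P_k(p)-p_k)\bigr\}=P_0(p),$$

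because $f_k(p)\le p_k$. Then $w$ becomes $f(p)$, and so does $p$. Every sweep after the first thus acts on $p$ as $f$. Once $p=0$, one more sweep reaches the origin. Conversely, $(0,q,p,p)\in K$ for every $p\ge0$ and all large $q$, and from this point every sweep acts as $f$. It follows that $F$ is nilpotent exactly when the machine is mortal.

Changing the signs of the coordinates $w_k$ gives a matrix $M$ with unit diagonal. Replace $M$ by $\Lambda^{-1}M\Lambda$, where $\Lambda=\operatorname{diag}(\rho,\rho^2,\dots,\rho^d)$ and $\rho>0$ is a small rational. This brings it within $\epsilon$ of the identity. Both operations conjugate each $F_k$, so they preserve nilpotency. Lemma 5 and Hooper's theorem prove the first assertion.

If $F^n(K)\ne\{0\}$, then (2) and Lemma 5 force $|\tau|>nd$ almost surely in every CFTP. For fixed $n$, the identity $F^n(K)=\{0\}$ can be tested by finitely many linear programs. A computable bound on the infimum of $\mathbb E|\tau|$ would therefore decide nilpotency. $\square$

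The choice of schedule is essential in Theorem 5.

**Proposition 1.** *For the standard normal law on a rational polyhedral cone with nonempty interior, existence of a CFTP for the random schedule is decidable.*

**Proof.** The maps $F_k$ preserve closed orthants. Reflect each intersection of $K$ with a closed orthant into $\mathbb R^d_+$. On a polyhedral cone $Q\subset\mathbb R^n_+$, the map $F_k$ lowers $x_k$ as far as $Q$ allows. Say that a word *kills* $Q$ if it maps $Q$ to $0$. Call $Q$ *good* if:

(a) no nonzero point of $Q$ is fixed by all the $F_k$;

(b) every point can be brought to $0$ within $Q$ by finitely many moves, each lowering one coordinate.

If each point is sent to $0$ by some word, then $Q$ is good.

For $e_r\in Q$, let $Q_0$ be the section $\{x_r=0\}$ of $Q$, and let $Q_\infty$ be its projection along $e_r$. Both are cones in $\mathbb R^{n-1}_+$. Every inequality of $Q$ has a nonnegative coefficient on $x_r$, and $Q_\infty$ is defined by those with coefficient zero.

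Suppose $Q\ne\{0\}$ is good. The last move in (b) provides some $e_r\in Q$. The section $Q_0$ is good, and $Q_\infty$ inherits (b). It also inherits (a): a fixed point of $Q_\infty$, lifted with the smallest possible $x_r$, is a fixed point of $Q$.

Conversely, suppose that $Q$ satisfies (a), that $e_r\in Q$, and that words $\omega_0,\omega_\infty$ kill $Q_0,Q_\infty$. We build a word that kills $Q$. Write $x=(y,x_r)$. By Hoffman's (1952) error bound for linear inequalities, the distance from $x$ to $Q_0$ is at most a constant times $x_r$. Since $F_{\omega_0}$ is Lipschitz, after $\omega_0$ we have $|y|\le Lx_r$ for a constant $L$. If $x_r=0$ we are done; otherwise normalize $x_r=1$.

Repeated updates of the coordinates $k\ne r$ decrease $y$ to a limit fixed by the corresponding maps. Lowering $x_r$ at this limit gives a point fixed by all the maps, so the limit is $y=0$ by (a). By Dini's theorem, the convergence is uniform on $\{x\in Q:x_r=1,\ |y|\le L\}$. After a fixed number of updates, the inequalities involving $x_r$ are therefore inactive. The word $\omega_\infty$, followed by $r$, then reaches $0$.

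By induction on $n$, every good cone is killed by a word. Moreover, $Q\ne\{0\}$ is good exactly when (a) holds and $Q_0,Q_\infty$ are good for some $e_r\in Q$. Condition (a) is decided by finitely many linear programs, so goodness is decidable.

Words that kill the separate orthant sections can be concatenated. Lemmas 2 and 5 now show that a CFTP exists exactly when $K$ has no trap and all these sections are good. $\square$

## 6. Final remarks

On bounded boxes, existence of a CFTP after a linear change of variables depends only on the signs of $M$. It does not depend on the box or on the strength of the correlations. Two square roots of the same covariance can give polynomial coalescence time and no coalescence at all. The obstruction in Lemma 2 uses open sets of starting points, so discarding a null set does not remove it.

The negative results concern couplings of the Gibbs sampler and do not exclude other exact samplers. On the positive side, Lemma 1 gives a recognizable coalescence event whose probability may be very small. Theorem 3 gives a fast coupling that we do not know how to implement efficiently. We also leave open whether Theorem 5 holds for the orthant in the original, unwhitened coordinates.
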